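# Home range estimation from smooth trajectories: on–off sampling beats independent locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A GPS collar can afford only a limited number $n$ of fixes, and these are commonly thought to be most informative when they are nearly independent. We show that this fails for the home range of an animal that has a velocity. Movement is modelled by a Langevin process reflected at the boundary of an unknown set in $\mathbb R^d$. For every preset schedule of fixes we determine the minimax Hausdorff risk, up to logarithms, by an explicit formula in the gaps between fixes. The best risk attainable with $n$ fixes in a study of duration $T$ is $n^{-6/(3d+1)}+T^{-2/(d-1)}$. It is attained by an on–off scheme with three fixes per burst and a simple hull estimator. In the plane the rate in $n$ is $n^{-6/7}$, against $n^{-2/3}$ for independent locations, so $n$ well-timed fixes are worth $n^{9/7}$ independent ones. Well-separated bursts of two fixes give no such gain.

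## 1 Introduction

The home range of an animal is the region that it uses in the course of its ordinary life (Burt, 1943). Recovering it from recorded locations is a problem of set estimation. For $n$ independent locations and a boundary of bounded curvature the answer is known. The $r$-convex hull has Hausdorff error of order $(\log n/n)^{2/(d+1)}$ (Rodríguez-Casal, 2007), and this rate is minimax (see Aamari, Aaron and Levrard, 2023).

Tracking data are not independent. Cholaquidis et al. (2016, 2021) therefore modelled the track as a reflected Brownian motion, possibly with drift. For planar reflected Brownian motion, Van Werde and Sanders (2024) obtained the exponent $2/3$ at a fixed sampling frequency, and a much faster rate when the frequency is infinite. Guillaume (2026) found the observation time needed to recover the topology of the domain. As far as we know, no preset schedule of $n$ fixes has been shown to improve on the rate of $n$ independent locations.

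The number of fixes matters because each one uses battery. This led Cholaquidis, Fraiman and Hernández-Banadik (2021) to study the on–off scheme, in which the receiver works in bursts. They proved that their rate bound survives the interruptions, and left open the best choice of the on and off periods. They read their results as support for a rule of movement ecology, by which a track is worth the number of effectively independent locations that it contains (Noonan et al., 2019). They also noted that Brownian paths are unrealistically rough, and argued that this is harmless because the data are discrete.

We solve the design problem, up to logarithms, for a model with an autocorrelated velocity. Without a boundary, such models are standard in ecology (Johnson et al., 2008; Fleming et al., 2014; Dupont et al., 2026). Smoothness turns out to change the rate. Three close fixes can reveal where the animal turned back, although none of them was taken there. Dependence then carries information about the boundary that independent locations lack, and the on–off scheme collects it over a study of any length.

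Our main result, Theorem 3.2, gives the minimax risk of every schedule. Corollary 1 identifies an optimal schedule, and Theorem 3.3 gives a simple estimator for it. The proofs are in the Appendix.

## 2 Some preliminaries

Throughout, $d\ge2$. We write $B(x,s)$ for the closed ball, $\mu$ for Lebesgue measure, $d_H$ for the Hausdorff distance and $d_\mu(A,A')=\mu(A\triangle A')$. The signed distance of a set $A$ is
$$\rho_A(x)=\operatorname{dist}(x,A^c)-\operatorname{dist}(x,A).$$
The $s$-convex hull $C_s(A)$ is the complement of the union of all open balls of radius $s$ that miss $A$.

**Definition 2.1.** Fix $R>0$ and $M\ge10R$. The class $\Theta$ consists of the pairs $(S,f)$ such that:

- $S\subset B(0,M)$ is the closure of a connected open set with $C^3$ boundary;
- each point of $\partial S$ lies on a ball of radius $R$ contained in $S$, and on one contained in $\overline{S^c}$;
- $f\in C^2(\mathbb R^d)$ and $|\nabla f|,|\nabla^2f|\le M$.

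No bound is imposed on the third derivatives of the boundary. On $\{|\rho|\le R/2\}$ the function $\rho=\rho_S$ is $C^2$, with $|\nabla\rho|=1$ and $|\nabla^2\rho|\le2/R$. The inner normal is $\mathbf n=\nabla\rho$. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $d,R,M$.

### 2.1 A brief outline of the results

To locate the boundary within $\varepsilon$, one needs information on each patch of diameter $\sqrt\varepsilon$. A fix falls within $\varepsilon$ of a given patch with probability about $\varepsilon\cdot\varepsilon^{(d-1)/2}$. This gives the rate for independent data.

During a gap of length $g$, the animal bounces on the patch with probability about $g\,\varepsilon^{(d-1)/2}$, which may be much larger. If it does, the fix that closes the gap is nearly the mirror image of the point predicted from the two preceding fixes. The midpoint of that fix and the prediction lies on the boundary up to an error $g\sqrt G$, where $G$ is the time spanned by the three fixes. Averaging $g^2G/\varepsilon^2$ such midpoints reduces the error to $\varepsilon$. We prove that these two sources of information can be exploited under any schedule, and that there is no third one that affects the rate.

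### 2.2 The reflected Langevin process

The position $X_t\in S$ and the velocity $V_t$ satisfy
$$dX_t=V_t\,dt,\qquad dV_t=-\big(V_t+\nabla f(X_t)\big)\,dt+\sqrt2\,dB_t \tag{1}$$
between collisions with $\partial S$, where $B$ is a Brownian motion. At a collision, $V$ is replaced by $V-2\langle V,\mathbf n\rangle\mathbf n$. Units are chosen so that the relaxation time and the variance of the velocity are one.

Bossy and Jabir (2015) treat the equation without the drift term, in a domain with compact $C^3$ boundary. From any state that is not tangent to the boundary there is a unique solution. Almost surely its collisions are not tangential and do not accumulate. Girsanov's theorem transfers this to (1).

**Proposition 1.** *Let $(S,f)\in\Theta$, and let $\Pi$ be the probability with density proportional to $e^{-f(x)-|v|^2/2}$ on $S\times\mathbb R^d$.*

*a) $\Pi$ is invariant, and the stationary position process is reversible in law.*

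*b) The transition kernel satisfies $\int\|K_t(z,\cdot)-\Pi\|_{TV}\,\Pi(dz)\le Ce^{-ct}$.*

The process is taken to be stationary from now on. Its position has density proportional to $e^{-f}$ on $S$, exactly as for reflected Brownian motion with drift $-\nabla f/2$.

## 3 The on–off model and other schedules

**Definition 3.1.** A *schedule* is a deterministic sequence $\mathbf t=(t_1<\dots<t_n)$. The data are the positions $X_{t_1},\dots,X_{t_n}$, and the minimax risk is
$$\mathcal R(\mathbf t)=\inf_{\hat S}\ \sup_{(S,f)\in\Theta}\ \mathbb E\,d_H(\hat S,S).$$
An *on–off schedule* consists of bursts of $k$ fixes with spacing $\Delta$. The receiver is on for periods $\delta_1=(k-1)\Delta$ and off for periods $\delta_2\ge\Delta$.

For $1\le i<n$ put
$$g_i=\min(t_{i+1}-t_i,\,1),\qquad G_i=g_i+\min(g_{i-1},g_{i+1}),$$
with $g_0=g_n=1$. The *exposure* of the schedule at resolution $\varepsilon$ is
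$$\mathcal E(\varepsilon)=\sum_{i=1}^{n-1}\min\Big\{g_i,\ \varepsilon+\frac{\varepsilon^2}{g_iG_i}\Big\}, \tag{2}$$
and its *critical resolution* is
$$\varepsilon(\mathbf t)=\sup\big\{\varepsilon\in(0,1]:\ \varepsilon^{(d-1)/2}\,\mathcal E(\varepsilon)\le1\big\}.$$

**Theorem 3.2.** *There are an absolute constant $K$ and an integer $n_0=n_0(d,R,M)$ such that the following hold for every schedule with $n\ge n_0$ fixes.*

*a) There is an estimator $\hat S$ such that, for all $(S,f)\in\Theta$,*
$$\mathbb E\big[d_H(\hat S,S)+d_\mu(\hat S,S)\big]\le(\log n)^K\,\varepsilon(\mathbf t).$$

*b) $\mathcal R(\mathbf t)\ge(\log n)^{-K}\,\varepsilon(\mathbf t)$.*

**Remark 1.** Up to logarithms, $N$ independent locations give the resolution that solves $N\varepsilon^{(d+1)/2}=1$. The effective sample size of a schedule is therefore $\mathcal E(\varepsilon)/\varepsilon$. It depends on the resolution, and it can be of order $n\varepsilon^{-1/3}$, far more than the number of fixes.

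We write $\approx$ for equality up to powers of $\log n$.

**Corollary 1.** *Let $T\ge1$ and let $n\ge n_0$ be a multiple of $3$. Over all schedules with $n$ fixes in $[0,T]$,*
$$\inf_{\mathbf t}\mathcal R(\mathbf t)\approx n^{-6/(3d+1)}+T^{-2/(d-1)}.$$
*This order is attained by every on–off schedule in $[0,T]$ with $k\ge3$ and*
$$\Delta=\min\big\{n^{-4/(3d+1)},\ T/n\big\}.$$

**Remark 2.** The spacing within a burst is the decisive parameter. At the optimal spacing the off period does not affect the rate, so it can be used to stretch the study over any horizon.

### 3.1 Estimation by virtual fixes

When $g_{i-1},g_i<1$, define the mean velocity and the *virtual fix*
$$U_i=\frac{X_{t_i}-X_{t_{i-1}}}{g_{i-1}},\qquad Y_i=\frac{(X_{t_i}+g_iU_i)+X_{t_{i+1}}}2. \tag{3}$$
For equal gaps, $Y_i=X_{t_i}+\frac12(X_{t_{i+1}}-X_{t_{i-1}})$. We shall see that virtual fixes never lie far outside $S$, so there is no need to detect the bounces.

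**Theorem 3.3.** *Take an on–off schedule with $k\ge3$, $\Delta<1$ and $n\ge n_0$. Let $\mathcal M$ consist of the fixes and of the $Y_i$ with $t_i$ interior to a burst. Then $\hat S=C_{R/2}(\mathcal M)\cap B(0,M)$ satisfies, for all $(S,f)\in\Theta$,*
$$\mathbb E\big[d_H(\hat S,S)+d_\mu(\hat S,S)\big]\le(\log n)^K\big(\Delta^{3/2}+(n\Delta)^{-2/(d-1)}\big).$$

## 4 Some examples

**Regular sampling.** For a constant spacing $\Delta\in[1/n,1]$, formula (2) gives $\mathcal E(\varepsilon)\asymp n\min\{\Delta,\varepsilon+\varepsilon^2/\Delta^2\}$. Hence
$$\mathcal R(\mathbf t)\approx\begin{cases}(n\Delta)^{-2/(d-1)},&\Delta\le n^{-4/(3d+1)},\\[2pt] (\Delta^2/n)^{2/(d+3)},&n^{-4/(3d+1)}\le\Delta\le n^{-1/(d+1)},\\[2pt] n^{-2/(d+1)},&\Delta\ge n^{-1/(d+1)}.\end{cases}$$
In the middle range, spreading the fixes out lowers their correlation and *raises* the risk.

In the plane, the best regular schedule lasts only $n^{3/7}$ relaxation times. Counting nearly independent locations would thus predict the error $n^{-2/7}$. The true error is the cube of this.

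**Short bursts.** If $k\le2$ and $\delta_2\ge1$, then every $G_i\ge1$. Each term of (2) is at most $2\varepsilon$, and $\mathcal R(\mathbf t)\approx n^{-2/(d+1)}$ for every $\Delta$. For a planar study of duration about $n$ we obtain the following comparison.

| Schedule | Minimax risk | Equivalent independent locations |
|---|---|---|
| evenly spaced fixes | $n^{-2/3}$ | $n$ |
| separated pairs, any spacing | $n^{-2/3}$ | $n$ |
| triples with spacing $n^{-4/7}$ | $n^{-6/7}$ | $n^{9/7}$ |

## 5 Concluding remarks

For an animal with a velocity, formula (2) replaces the count of independent locations as the measure of what a schedule reveals about the boundary. In a long study, on–off sampling is polynomially better than spreading the same fixes evenly.

The results are asymptotic. The proofs give $K=61$, which we have not tried to reduce, and the exact logarithmic factors remain open. The model assumes elastic reflection and exact fixes. Other laws of return from the boundary would need a different virtual fix.

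## 6 Appendix

### 6.1 Proof of Proposition 1

Collisions preserve $|V|$. By Itô's formula, $(1+|V_t|^2)^{1/2}$ is continuous, its drift is at most $C$, and its quadratic variation grows at rate at most $2$. Hence
$$\mathbb P\Big(\sup_{t\le1}|V_t|>|V_0|+C+u\Big)\le e^{-u^2/4}. \tag{4}$$

We shall repeatedly use the classical unfolding of reflections. Let $\sigma_t=\pm1$ change sign at each collision, and put $Z_t=\sigma_t\rho(X_t)$. While $\rho(X_t)\le R/2$, the derivative $\dot Z=\sigma\langle\nabla\rho(X),V\rangle$ is continuous, and
$$d\dot Z_t=\alpha_t\,dt+\sqrt2\,dW_t,\qquad|\alpha_t|\le C(1+|V_t|^2). \tag{5}$$
Here $dW=\sigma\langle\nabla\rho(X),dB\rangle$, with $\nabla\rho$ replaced by a fixed unit vector where $\rho>R/2$. Thus $W$ is a standard Brownian motion.

**a)** Let $\mathbb W$ be the $\sigma$-finite law on $[0,t]$ of the reflected process without drift, started from Lebesgue measure on $S\times\mathbb R^d$.

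Fix the path of $B$. Between collisions the state evolves by affine maps of determinant one. If a free trajectory is labelled by the time $s$, point $x$ and velocity $v$ of a crossing of $\partial S$, Lebesgue measure becomes $|\langle v,\mathbf n\rangle|\,ds\,dx\,dv$, with $dx$ the surface measure. Reflection preserves this measure, so the whole flow preserves Lebesgue measure. The reversed path $(X_{t-s},-V_{t-s})$ solves the same equation with noise $B_t-B_{t-s}$. Therefore $\mathbb W$ is invariant under reversal.

By Girsanov's theorem and Itô's formula, the law of (1) started from $\Pi$ has the following density with respect to $\mathbb W$, where $c_0$ is the normalising constant of $\Pi$:
$$\begin{aligned}c_0\exp\Big\{&-\frac{f(X_0)+f(X_t)}2-\frac{|V_0|^2+|V_t|^2}4+\frac{td}2\\&-\frac1{\sqrt2}\int_0^t\langle\nabla f(X),dB\rangle-\frac14\int_0^t\big(|V|^2+|\nabla f(X)|^2\big)ds\Big\}.\end{aligned} \tag{6}$$
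The stochastic integral has an integrand that is Lipschitz in time, so it is a Stieltjes integral. Thus (6) is also invariant under reversal, which proves both assertions.

**b)** We have $\frac d{dt}\mathbb E|V_t|^2\le-\mathbb E|V_t|^2+C$. We use Harris's theorem, whose constants depend only on those of the drift and minorisation conditions (Hairer and Mattingly, 2011). It suffices to show that, for each $A$ and all $|v|\le A$, the measure $K_1((x,v),\cdot)$ dominates a fixed multiple of Lebesgue measure on $\{\rho\ge R/2\}\times B(0,1)$. In the rest of this proof, constants may depend on $A$.

By (4), the speed stays below some $A'$ on $[0,1]$ with probability at least $3/4$. Take $s$ small. If $\rho(x)\ge R/4$, then $\rho(X_s)\ge R/8$ on this event. Otherwise, by (5), $Z_s$ is on this event within $Cs^2$ of a Gaussian variable of variance $2s^3/3$. In both cases, with probability at least $1/2$, we have $\rho(X_s)\ge s^2$ and $|V_s|\le A'$.

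The set $\{\rho\ge s^2\}$ is connected, being a retract of $S$, and is covered by boundedly many balls of radius $s^2/8$. So any such state can be joined to any target state, in time $1-s$, by a path in $\{\rho\ge s^2/2\}$ with acceleration at most $C$.

The free process without drift is the sum of the cubic determined by its end states and an independent centred Gaussian bridge. By the Cameron–Martin formula, its paths within $C^1$ distance $s^2/4$ of the chosen path contribute a density at least $c$ at the target. These paths have no collision. Integration by parts shows that (6) is bounded below on them. ∎

### 6.2 Lemmas for the upper bounds

Put $L=\log n$, with $n$ large. A quantity, or the probability of an event, is *negligible* if it is at most $Ce^{-cL^2}$. A union of polynomially many negligible events is negligible.

Since $G_i\ge g_i$, for $\varepsilon\le1$ we have
$$\mathcal E(\varepsilon)\le\min\{t_n-t_1,\ 2n\varepsilon^{2/3}\}. \tag{7}$$
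In particular $\varepsilon(\mathbf t)\ge1/(2n)$.

Let $\Omega_0$ be the event that, on every interval $[t_i-2,t_i+2]$, we have $|V|\le L$, and $|W_t-W_s|\le L\sqrt u$ whenever $|t-s|\le u$ and $u\ge n^{-2}$. Its complement is negligible. On $\Omega_0$, within time $L^{-3}$ of a fix with $\rho(X_{t_i})\le R/4$, equation (5) gives
$$|\dot Z_t-\dot Z_s|\le2L\sqrt u\qquad\text{for }|t-s|\le u,\quad n^{-2}\le u\le L^{-3}. \tag{8}$$

This has the following consequence for $u\le R/4$.

**(∗)** On $\Omega_0$, a unit interval contains at most $L^4$ fix times that are $u$-separated and satisfy $|Z|\le u$ and $|\dot Z|\ge1/2$.

Indeed, after such a time $s$, the derivative $\dot Z$ keeps its sign and has modulus at least $1/4$ on $[s,s+L^{-3}]$. So $|Z|>u$ there after time $s+8u$, and this interval contains at most nine of the times.

**Lemma 6.1.** *Let $\varepsilon\le c$, and let $\mathcal M$ be a finite set such that:*

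*(i) $\rho\ge-\varepsilon$ on $\mathcal M$;*

*(ii) for each $x\in\partial S$ there is $y\in\mathcal M$ with $|y-x|\le\sqrt\varepsilon$ and $\rho(y)\le\varepsilon$;*

*(iii) every ball of radius $R/4$ contained in $S$ meets $\mathcal M$.*

*Then $\hat S=C_{R/2}(\mathcal M)$ satisfies $\{\rho\ge C\varepsilon\}\subset\hat S\subset\{\rho\ge-\varepsilon\}$. Consequently $d_H(\hat S,S)$, $d_\mu(\hat S,S)$ and $\sup|\rho_{\hat S}-\rho|$ are $O(\varepsilon)$.*

*Proof.* The argument is the usual one for these hulls. The set $\{\rho<-\varepsilon\}$ is a union of open balls of radius $R/2$, and they miss $\mathcal M$. This gives the second inclusion.

Now suppose that the open ball with centre $w$ and radius $R/2$ misses $\mathcal M$. By (iii), $\rho(w)<R/4$. If $\rho(w)\ge-R/2$, write $w=x+\rho(w)\mathbf n(x)$ with $x\in\partial S$, and take $y$ from (ii). Then $|\langle y-x,\mathbf n(x)\rangle|\le C\varepsilon$, so
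$$R^2/4\le|y-w|^2\le\rho(w)^2+C\varepsilon.$$
In all cases $\rho(w)\le-R/2+C\varepsilon$, and the ball lies in $\{\rho<C\varepsilon\}$.

The last assertions follow because $\{\rho\ge a\}$ has signed distance $\rho-a$ for $|a|<R$, and $\mu\{|\rho|\le a\}\le Ca$ for $0\le a\le R/2$. ∎

**Lemma 6.2.** *Let $F_i\in[-1,1]$ be a function of the path on $[t_i-1,t_i+1]$, and let $\lambda=\sum_i\mathbb P(F_i\ne0)$. Suppose that, outside a negligible event, each unit interval contains at most $L^4$ times $t_i$ with $F_i\ne0$. Then, outside a negligible event,*
$$\Big|\sum_i(F_i-\mathbb EF_i)\Big|\le L^9(1+\sqrt\lambda).$$

*Proof.* Cut time into blocks of length $\lceil L^2\rceil$, and truncate the sum over each block at $\pm2L^6$. Truncation has a negligible effect on the law and on the means. The second moments of the truncated sums add up to at most $2L^6\lambda$.

At most $n$ blocks contain a fix. By Proposition 1 b), the joint law of the sums over even blocks is at negligible total variation distance from the product of its marginals. The same holds for odd blocks. Bernstein's inequality bounds both deviations by $C(L^4\sqrt\lambda+L^8)$ outside a negligible event. ∎

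**Lemma 6.3.** *Let $n^{-2}\le\varepsilon\le c$ and $\varepsilon^{(d-1)/2}\sum_i\min(g_i,\varepsilon)\ge L^{21}$. Outside a negligible event, the set of fixes satisfies (i)–(iii).*

*Proof.* Condition (i) always holds. A greedy choice gives at least $\sum_i\min(g_i,\varepsilon)/(2\varepsilon)$ fix times that are $\varepsilon$-separated. For these times, and for $z$ in a $\sqrt\varepsilon/2$-net of $\partial S$, let $F_i$ be the indicator of
$$|X_{t_i}-z|\le\sqrt\varepsilon/2,\qquad|Z_{t_i}|\le\varepsilon,\qquad|\dot Z_{t_i}|\ge1/2.$$
Then $\mathbb EF_i\ge c\varepsilon^{(d+1)/2}$, so $\lambda\ge L^{20}$. By (∗) and Lemma 6.2, some $F_i$ equals one. This gives (ii).

For (iii), there are at least $L^{21}/2$ fix times that are $1$-separated. Apply Lemma 6.2 to the visits, at these times, to balls of radius $R/8$ centred on an $R/8$-net of $\{\rho\ge R/4\}$. ∎

We turn to the virtual fixes. Let $I$ be a set of indices such that
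$$\delta\le g_i\le2\delta,\qquad g_{i-1}+g_i\le\Gamma,\qquad\text{where }\delta\ge n^{-2},\ \Gamma\le L^{-9}.$$
Let $2L\delta\le r\le c$. Call a point $z$ and a unit vector $\nu$ *aligned* if
$$|\rho(x)-\langle x-z,\nu\rangle|\le\delta/100\quad\text{on }B(z,2r).$$
Then $|\nabla\rho-\nu|\le C(\delta/r+r)\le1/100$ on that ball. Say that $(z,\nu)$ *selects* $i\in I$ if
$$|X_{t_i}-z|\le r,\qquad\frac\delta4\le\langle X_{t_i}-z,\nu\rangle\le\frac\delta2,\qquad|U_i+\nu|\le\frac1{10}, \tag{9}$$
and in addition $\langle Y_i-z,\nu\rangle\le\delta/8$.

**Lemma 6.4.** *a) On $\Omega_0$, $\rho(Y_i)\ge-3L\delta\sqrt\Gamma$ for all $i\in I$.*

*b) Let $(z,\nu)$ be aligned and let $\lambda=|I|\delta r^{d-1}\ge L^{21}$. Outside a negligible event, some index is selected, and each selected index has $|Y_i-z|\le2r$ and $|\rho(Y_i)|\le3L\delta\sqrt\Gamma$. Moreover, the average $\bar Y$ of the selected $Y_i$ satisfies*
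$$|\rho(\bar Y)|\le C\big(r^2+L^2\delta\Gamma+L^{10}\delta\sqrt{\Gamma/\lambda}\big).$$

*Proof.* **a)** Write $a=g_{i-1}$ and $g=g_i$. On $\Omega_0$ we have $|Y_i-X_{t_i}|\le Lg$, so we may assume $\rho(X_{t_i})\le R/4$. Let $Z_-,Z_0,Z_+$ be the values of $Z$ at $t_{i-1},t_i,t_{i+1}$, with the sign of $Z$ chosen so that $Z_0>0$. Put
$$\xi=Z_+-Z_0-\frac ga(Z_0-Z_-).$$
By (8), $|\xi|\le4L\delta\sqrt\Gamma$. Taylor's formula at $X_{t_i}$ gives
$$\begin{aligned}\langle\nabla\rho(X_{t_i}),U_i\rangle&=(Z_0-|Z_-|)/a+O(L^2a),\\ 2\rho(Y_i)&=Z_0+\frac ga(Z_0-|Z_-|)+|Z_+|+O(L^2\delta\Gamma).\end{aligned} \tag{10}$$
Therefore, up to an error $O(L^2\delta\Gamma)$,
$$\rho(Y_i)=\max(Z_+,0)-\xi/2\quad\text{if }Z_-\ge0,\qquad\rho(Y_i)\ge Z_0+\xi/2\quad\text{if }Z_-<0. \tag{11}$$
The second relation uses $|Z_+|\ge Z_+$. This proves a).

**b)** *What is selected.* Let $\mathcal D_i$ be the event (9), and let $\mathcal N_i$ be the event that there is no collision in $[t_{i-1},t_i]$. On $\Omega_0\cap\mathcal D_i$ we have $0.24\delta\le Z_0\le0.51\delta$.

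If $Z_-<0$, then $\mathcal N_i$ fails, and (11) shows that $i$ is not selected. If $Z_-\ge0$, then (10) and (8) give $\dot Z\le-0.7$ on $[t_{i-1},t_{i+1}]$. In that case $\mathcal N_i$ holds, $Z_+<0$, and
$$\rho(Y_i)=-\xi/2+O(L^2\delta\Gamma),$$
so $i$ is selected. Thus, on $\Omega_0$, selection coincides with $\mathcal D_i\cap\mathcal N_i$. The selected points obey the stated bounds, and (∗) applies to the selected times with $u=\delta$.

*The bias.* On $\Omega_0\cap\mathcal D_i\cap\mathcal N_i$, (5) and (10) give
$$\xi=\pm\sqrt2\int_{t_i}^{t_{i+1}}(W_t-W_{t_i})\,dt+g\,\langle\nabla\rho(X_{t_i}),V_{t_i}-U_i\rangle+O(L^2\delta\Gamma). \tag{12}$$
The sign and the event $\mathcal D_i\cap\mathcal N_i$ are known at time $t_i$. So the first term has mean zero on this event.

For the second term, shift $[t_{i-1},t_i]$ to $[0,a]$. Consider free paths with velocity $v+\sqrt2\beta_s$, where $\beta$ is a Brownian motion and the initial state $(x,v)$ has Lebesgue distribution. For fixed $\beta$, the map $(x,v)\mapsto(X_a,U_i)$ is affine with determinant one. Hence $(X_a,U_i,\beta)$ is distributed as the product of Lebesgue and Wiener measures. Also, $V_a-U_i$ is an odd function of $\beta$ alone.

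Restrict to $\sup|\beta|\le L\sqrt a$, which discards a negligible part of $\mathcal N_i$ under the true law. Then $|V_s-U_i|\le3L\sqrt a$ on $[0,a]$. On $\mathcal D_i$ the function $\rho(X_s)$ therefore decreases to a positive value, and the free path stays inside $S$. Its weight (6) equals the density of $\Pi$ at $(X_a,U_i)$, times $1+O(L\sqrt a)$. It follows that
$$\mathbb P(i\text{ is selected})\asymp\delta r^{d-1}.$$
By oddness, the leading factor of the weight contributes nothing to the mean of the second term of (12). Given $\mathcal D_i\cap\mathcal N_i$, that mean is thus $O(L^2ga)$, up to a negligible quantity. Exceptional events contribute negligibly to both means, by the Cauchy–Schwarz inequality.

*Averaging.* Apply Lemma 6.2 to the indicators of selection. Apply it again to these indicators multiplied by $\rho(Y_i)/(3L\delta\sqrt\Gamma)$ and truncated at $\pm1$. At least $c\lambda$ indices are selected, and the average of $\rho(Y_i)$ over them is
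$$O\big(L^2\delta\Gamma+L^{10}\delta\sqrt{\Gamma/\lambda}\big).$$
Finally, $\rho$ is affine up to $O(r^2)$ on $B(z,2r)$. ∎

### 6.3 Proof of Theorem 3.2 a)

All estimators are intersected with $B(0,M)$, so negligible events contribute negligibly to the risk. Put $\varepsilon=L^{60}\varepsilon(\mathbf t)$ and $r=\sqrt\varepsilon$. If $\varepsilon$ exceeds a small constant, the estimator $B(0,M)$ will do. Otherwise, since $\mathcal E$ is continuous and nondecreasing,
$$r^{d-1}\mathcal E(\varepsilon)\ge L^{30}.$$

Call $i$ *useful* if $g_i\ge L^5\varepsilon$ and $g_iG_i\le L^{-5}\varepsilon$. Any other index contributes at most $2L^5\min(g_i,\varepsilon)$ to (2). If those other indices carry half of the exposure, Lemmas 6.3 and 6.1 show that the hull of the fixes has error $O(\varepsilon)$.

Suppose instead that the useful indices carry half of it. They have $G_i\le L^{-10}$ and $g_i\le L^{-5/2}r$, and each contributes at most $2\min\{g_i,\varepsilon^2/(g_iG_i)\}$. Sort them by the dyadic sizes of $g_i$ and $G_i$, and by which neighbouring gap is shorter. There are $O(L^2)$ classes.

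By Proposition 1 a) we may reverse time. We thus obtain a deterministic class $I$, with $g_i\in[\delta,2\delta]$ and $G_i=g_{i-1}+g_i\in[\Gamma/2,\Gamma]$, such that
$$\lambda=|I|\delta r^{d-1}\ge L^{27}\max\{1,\ \delta^2\Gamma/\varepsilon^2\}. \tag{13}$$

Since $\delta/L\ge\varepsilon$, (13) allows us to apply Lemma 6.3 at resolution $\delta/L$. The hull $\tilde S$ of the fixes then satisfies $|\rho_{\tilde S}-\rho|\le C\delta/L$.

Take a deterministic $\varepsilon$-net, of polynomial size, of the pairs $(z,\nu)$ with $|z|\le M$ and $|\nu|=1$. Retain a pair if
$$|\rho_{\tilde S}(x)-\langle x-z,\nu\rangle|\le\delta/200\quad\text{on }B(z,2r).$$
Every retained pair is aligned. Since $\varepsilon\le2L^{-5}\delta$, every pair within $\varepsilon$ of some $(x,\mathbf n(x))$, $x\in\partial S$, is retained.

Outside a negligible event, Lemma 6.4 b) holds for all aligned pairs of the net at once. By (13) and $\delta\Gamma\le2L^{-5}\varepsilon$, each retained pair yields a point $\bar Y\in B(z,2r)$ with $|\rho(\bar Y)|\le C\varepsilon$. Together with the fixes, these points satisfy (i)–(iii) at resolution $C\varepsilon$. By Lemma 6.1, their $R/2$-convex hull has error $O(\varepsilon)$. ∎

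### 6.4 Proof of Theorem 3.2 b)

We use Le Cam's two-point method (Tsybakov, 2009), with $f=0$. Put $\varepsilon=L^{-30}\varepsilon(\mathbf t)$ and $r=\sqrt\varepsilon$. Then $r\ge1/n$ and
$$r^{d-1}\mathcal E(\varepsilon)\le L^{-15}. \tag{14}$$

**The two sets.** Let $S_0\subset B(0,M)$ be a smooth convex body in which a ball of radius $2R$ rolls freely, and which coincides with $\mathbb H=\{x_d\ge0\}$ inside $B(0,R)$.

Take a smooth $\psi\ge0$ supported in $\{y\in\mathbb R^{d-1}:|y|<1/2\}$, with $\psi(0)>0$. Take a smooth $\chi$ supported in $(-1/2,1/2)$ and equal to one near zero. Define
$$F(y,z)=\chi(z)\big(-z\nabla\psi(y),\ \psi(y)\big),\qquad\Psi(x)=x+r^2F(x/r),\qquad S_1=\Psi(S_0).$$
Thus $S_1$ is $S_0$ with a dent bounded by the graph of $r^2\psi(y/r)$. If $\psi$ is fixed with small enough $C^3$ norm, both sets belong to the class, and $d_H(S_0,S_1)\ge c\varepsilon$.

Both $\Psi$ and $\Phi=\Psi^{-1}$ have the form $\mathrm{id}+D$, where $D$ is supported in $B_r=B(0,r)$ and
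$$|D|\le Cr^2,\qquad|\nabla D|\le Cr,\qquad|\nabla^2D|\le C. \tag{15}$$
On $\partial\mathbb H$, the differential of $\Psi$ sends tangent vectors to tangent vectors of the graph. It sends the last basis vector to $(-r\nabla\psi(y/r),1)$, which is normal to the graph. So it carries elastic reflections to elastic reflections.

**Hellinger distance.** For $\sigma$-finite measures put $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Suppose that, under both measures, $A_1$ and $A_2$ are conditionally independent given $A_0$. Then, in obvious notation,
$$H^2(A_1,A_0,A_2)\le H^2(A_1,A_0)+H^2(A_0,A_2). \tag{16}$$
This is the subadditivity of Daskalakis and Pan (2017). It follows from $\alpha_1\alpha_2\ge\alpha_1+\alpha_2-1$ for the two conditional affinities.

**Lemma 6.5.** *Let $P_0,P_1$ be the stationary laws in $S_0,S_1$.*

*a) The two laws of the whole path on an interval of length $\ell$ satisfy $H^2\le Cr^{d-1}(\varepsilon+\ell)$.*

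*b) Let $0<g\le G$ and $2G+g\le L^{-2}$. Let $\mathcal O$ consist of the positions at times $0,G,G+g,2G+g$ and the velocities at the first and last of these times. The two laws of $\mathcal O$ satisfy*
$$H^2\le CL^7r^{d-1}\Big[\varepsilon+\min\Big(G,\frac{\varepsilon^2}{G^2}\Big)+\min\Big(g,\frac{\varepsilon^2}{gG}\Big)\Big]. \tag{17}$$

*Proof.* **a)** The measures $\mu(S_j)P_j$ agree on paths that avoid the closure of the dent. Take a smooth $\varphi$ with values in $[0,1]$, equal to one on the dent, supported within $\varepsilon$ of it, and with $|\nabla\varphi|\le C/\varepsilon$. The indicator of a visit to the closed dent is at most
$$\varphi(X_0)+\int_0^\ell|\nabla\varphi(X_t)|\,|V_t|\,dt.$$
By stationarity, this has integral at most $Cr^{d-1}(\varepsilon+\ell)$ under either measure. Also $\mu(S_0\setminus S_1)\le Cr^{d+1}$. This bounds the total variation distance, and hence $H^2$.

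**b)** Let $\mathbb Q_0,\mathbb Q_1$ be the laws of the process in $\mathbb H$ and in $\Psi(\mathbb H)$, with Lebesgue initial position and standard Gaussian initial velocity. They exist by localisation, and they are stationary by the proof of Proposition 1 a). Part a) holds for them as well.

In time $L^{-2}$, travelling a distance $R/4$ has negligible probability. So, up to negligible mass, $\mu(S_j)P_j$ agrees with $\mathbb Q_j$ on $\{|X_0|\le R/2\}$, and the two measures $\mu(S_j)P_j$ agree with each other on the complement. It therefore suffices to prove (17) for $\mathbb Q_0,\mathbb Q_1$. We compare both with $\mathbb Q'$, the law under $\mathbb Q_0$ of the path $\Psi(X)$ and its derivative.

*Step 1: $\mathbb Q_0$ and $\mathbb Q'$ satisfy (17).* Consider the free process in $\mathbb R^d$, with Lebesgue initial position and Gaussian initial velocity. Its observation $o$, with positions $x_0,\dots,x_3$, has a density $q\propto e^{-Q/2}$. The quadratic form $Q(o)$ is the least value of
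$$\|\gamma\|^2=|\dot\gamma_0|^2+\frac12\int|\ddot\gamma+\dot\gamma|^2\ \asymp\ \sup|\dot\gamma|^2+\int|\ddot\gamma|^2$$
over paths $\gamma$ with observation $o$. Each $x_k$ has Lebesgue distribution. Given $x_k$, the variable $Q$ is chi-squared with $5d$ degrees of freedom.

By the method of images, the density under $\mathbb Q_0$ is $\frac12\sum_\sigma q(\sigma o)$ on the set where all $x_k\in\mathbb H$. Here $\sigma\in\{\pm1\}^4$ multiplies the last coordinates at the four times. Since $H^2$ is subadditive over sums of measures, we may compare each summand with its image under $\Psi$.

Observations with a position in the dent have mass $O(r^{d+1})$. Elsewhere use
$$(\sqrt a-\sqrt b)^2\le(a+b)\min\{1,\log^2(a/b)\}.$$
In the term weighted by the image density, change variables by $\Psi$. Then undo $\sigma$ in both terms. We are left with two integrals, one for $\Psi$ and one for $\Phi$, of the form
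$$\int\min\{1,\Xi^2\}\,q(o)\,do,\qquad\Xi=\log\frac{q(o+h)\,J}{q(o)}. \tag{18}$$
The Jacobian $J$ is $1+O(r)$. To describe $h=h(o)$, let $D_+=D$ be as in (15), let $D_-$ be its mirror image, and let $\sigma_k$ now be the sign of the last coordinate of $x_k$. The position entries of $h$ are $D_{\sigma_k}(x_k)$, and its velocity entries are $\nabla D_{\sigma_k}(x_k)v_k$.

We have $\Xi=0$ unless some $x_k\in B_r$. On this set, $\{Q(o)>L^2\}$ has negligible mass. On the remainder, the bound $|\Xi|\le\sqrt{Q(o)Q(h)}+Q(h)/2+Cr$ gives
$$\min\{1,\Xi^2\}\le C\min\{1,L^2Q(h)\}+Cr^2.$$

Let $\gamma$ be the optimal path for $o$, so that $\sup|\dot\gamma|\le CL$ and $\int|\ddot\gamma|^2\le CL^2$. Let $\zeta$ be a cutoff equal to one near the four times and supported within $r$ of them, with $|\dot\zeta|\le C/r$ and $|\ddot\zeta|\le C/r^2$. By (15), the paths $\eta_\pm=\zeta\,D_\pm(\gamma)$ satisfy
$$|\eta_\pm|\le Cr^2,\qquad|\dot\eta_\pm|\le CLr,\qquad\|\eta_\pm\|^2\le CL^4r.$$
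There are three cases.

1. *All four signs agree.* One of $\eta_\pm$ has observation $h$, so $Q(h)\le CL^4r$. The mass of this case is $O(r^d)$.

2. *The signs do not all agree, but either $\sigma_1=\sigma_2$ or $x_1,x_2\notin B_r$.* Then $h$ is the observation of $\theta\eta_++(1-\theta)\eta_-$, for a function $\theta$ with values in $[0,1]$ that varies only inside the outer gaps, with $|\dot\theta|\le C/G$ and $|\ddot\theta|\le C/G^2$. Hence
$$Q(h)\le C(L^4r+L^2r^2/G+r^4/G^3)\le CL^4(r+r^4/G^3).$$
All four positions lie within $CLG$ of $\partial\mathbb H$, so the mass is at most $Cr^{d-1}\min(r,LG)$.

3. *$\sigma_1\ne\sigma_2$, and $x_1$ or $x_2$ lies in $B_r$.* That point is within $CLg$ of $\partial\mathbb H$, so the mass is at most $CLr^{d-1}g$. The position entries of $h$ are $O(r^2)$ and its velocity entries are $O(Lr)$. Interpolate linearly on the middle gap, and by cubics with matching derivatives on the outer gaps. This gives
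$$Q(h)\le C\big(r^4/(g^2G)+L^2r^2/G\big).$$

Since $r^2=\varepsilon$ and $g\le G$, the three contributions to (18) add up to at most the right side of (17).

*Step 2: the laws of $\mathcal O$ under $\mathbb Q'$ and $\mathbb Q_1$ satisfy $H^2\le CL^7r^{d+1}$.* Reveal the velocities at all four times. By (16), it suffices to treat the pair of states at two times $0$ and $t\le L^{-2}$. Denote the invariant measures of $\mathbb Q',\mathbb Q_1$ by $\Pi',\Pi_1$, and their kernels by $K',K^1$. Let
$$m=\lceil\log_2(1/\varepsilon)\rceil\le CL,\qquad s=2^{-m}t\le\varepsilon.$$

By part a), and by Step 1 with $G=g=s/3$, both $\Pi_1\otimes K^1_s$ and $\Pi'\otimes K'_s$ are within squared distance $CL^7r^{d+1}$ of the corresponding law under $\mathbb Q_0$. The same bound therefore holds between $\Pi_1$ and $\Pi'$, and then between $\Pi_1\otimes K^1_s$ and $\Pi_1\otimes K'_s$. As $\Pi_1$ is invariant for $K^1$, it remains to compare
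$$\Pi_1\otimes(K^1_{t-s}K'_s)\qquad\text{and}\qquad\Pi_1\otimes K'_t. \tag{19}$$

Under $\mathbb Q_1$, unfold $\Phi(X)$ by changing the sign of its last coordinate at each collision. The resulting path $\tilde X$ has a continuous derivative $\tilde V$. For a Brownian motion $\tilde B$, Itô's formula and (15) give
$$d\tilde V=-\tilde V\,du+\sqrt2\,d\tilde B+b\,du+A\,d\tilde B,$$
$$|b|\le C|\tilde V|^2\,\mathbb 1_{B_r}(\tilde X),\qquad|A|\le Cr\,\mathbb 1_{B_r}(\tilde X).$$
The first law in (19) arises by switching off $b$ and $A$ after time $t-s$. The second arises by switching them off throughout. In both cases the states are then folded and mapped by $\Psi$.

We bound the effect of $b$ with a Morawetz-type multiplier. The convex function $\varphi(x)=(r^2+|x|^2)^{1/2}$ has $|\nabla\varphi|\le1$, and its Hessian is at least $1/(3r)$ on $B_r$. So the drift of $\langle\nabla\varphi(\tilde X),\tilde V\rangle$ is at least $(c/r-1)|b|-|\tilde V|$. Taking expectations given the past $\mathcal F_u$, and using (4), we get
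$$\mathbb E\Big[\int_u^{u+1}|b|\ \Big|\ \mathcal F_u\Big]\le Cr(1+|V_u|).$$
For an interval $\mathcal I\subset[0,t]$, expanding the square and using stationarity now yields
$$\int\Big[\Big(\int_{\mathcal I}|b|\Big)^2+\int_{\mathcal I}|A|^2\Big]d\mathbb Q_1\le C|\mathcal I|\,r^{d+1}. \tag{20}$$

Next we trade the perturbation for a later shift of the noise. Similar controls appear in Guillin and Wang (2012) and Altschuler and Chewi (2024). An impulse to the velocity at time $u$ changes the final position and velocity by the factors
$$\kappa(u)=\big(1-e^{-(t-u)},\ e^{-(t-u)}\big).$$
Let $\mathcal I_j=[t-2^{-j}t,\ t-2^{-j-1}t]$. For $0\le j<m$, define $w$ on $\mathcal I_{j+1}$ as the function of least $L^2$ norm such that
$$\sqrt2\int_{\mathcal I_{j+1}}\kappa\otimes w\,du=\int_{\mathcal I_j}\kappa\otimes(b\,du+A\,d\tilde B).$$
Put $w=0$ elsewhere. The process $w$ is adapted.

Divide the first component of $\kappa$ by $|\mathcal I_j|$. The two components are then bounded on $\mathcal I_j$, and their Gram matrix on $\mathcal I_{j+1}$ is at least $c|\mathcal I_j|$ times the identity. So (20) and Itô's isometry give
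$$\int\Big[\int_0^t|w|^2\,du\Big]d\mathbb Q_1\le Cm\,r^{d+1}.$$

The final state with the perturbation on $[0,t-s]$ equals the unperturbed final state driven by $\tilde B+\int w\,du$. For adapted $w$, the relative entropy of this noise with respect to Wiener measure is at most $\frac12\mathbb E\int|w|^2$ (Föllmer's inequality; see Lehec, 2013). Apply this given the initial state. Relative entropy dominates $H^2$, so the laws (19) are within squared distance $CLr^{d+1}$. This completes Step 2 and the lemma. ∎

**Cutting the schedule into blocks.** First shorten to $L^2$ every gap $t_{i+1}-t_i$ that exceeds $L^2$. This leaves $\mathcal E$ unchanged. By Proposition 1 b), it changes each law of the data negligibly in total variation.

Next add fixes, which can only increase $H^2$. Split each gap longer than $L^{-2}$ into at most $L^4+1$ pieces with lengths in $[L^{-2}/2,L^{-2}]$, and add a gap of length $L^{-2}$ at each end. Each new gap contributes at most $2\varepsilon$ to (2), while each split gap contributed at least $\varepsilon$. For the other gaps, $G_i$ shrinks by a factor at most $2L^2$. So the terms $e_i$ of the new exposure satisfy
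$$\sum_ie_i\le CL^4\big(\mathcal E(\varepsilon)+\varepsilon\big). \tag{21}$$

Call a gap of the new schedule *tiny* if $g_i\le\varepsilon$. Call it *isolated* if it is not tiny and has two neighbours of length at least $3g_i$. Call it *ordinary* otherwise. An ordinary gap has $G_i\le4g_i$, and therefore
$$e_i\ge c\big[\varepsilon+\min(g_i,\varepsilon^2/g_i^2)\big].$$
The neighbours of an isolated gap are ordinary. We divide time into three kinds of block.

- **A maximal run of tiny gaps.** Reveal the whole path. The length of the run is the sum of its $e_i$, and an adjacent gap has $e_j\ge\varepsilon$. Lemma 6.5 a) applies.
- **An isolated gap**, extended on each side by $G=\frac13\min(g_{i-1},g_{i+1})$. Reveal $\mathcal O$. Since $g_i\le G$ and $G_i\le4G$, the bracket in (17) is at most $C(e_{i-1}+e_i+e_{i+1})$.
- **What remains of an ordinary gap**, which is at least a third of it. Reveal the states at its ends. Lemma 6.5 b), with three equal gaps, gives a bracket of at most $Ce_i$.

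Every fix has been revealed, and so has the full state at each junction of blocks. By (16), (21) and (14), the two laws of the data satisfy
$$H^2\le CL^{11}\big(L^{-15}+r^{d+1}\big).$$
Since $r\le L^{-15}$, their total variation distance is at most $1/2$ for large $n$. Le Cam's lemma gives
$$\mathcal R(\mathbf t)\ge d_H(S_0,S_1)/8\ge cL^{-30}\varepsilon(\mathbf t).\qquad∎$$

### 6.5 Proof of Theorem 3.3 and Corollary 1

Put $\varepsilon=L^{60}\big(\Delta^{3/2}+(n\Delta)^{-2/(d-1)}\big)$ and $r=\sqrt\varepsilon$. As before, we may assume $\varepsilon\le c$. Then
$$1/n\le\Delta\le L^{-40},\qquad2L\Delta\le r,\qquad n\Delta\,r^{d-1}\ge L^{30}.$$
Let $I$ be the set of indices interior to a burst, so that $|I|\ge n/3$. Lemma 6.4 a), with $\delta=\Delta$ and $\Gamma=2\Delta$, gives condition (i) for $\mathcal M$.

If $\Delta\le L\varepsilon$, Lemma 6.3 gives (ii) and (iii).

If $\Delta>L\varepsilon$, every pair $(z,\mathbf n(z))$ with $z\in\partial S$ is aligned. Lemma 6.4 b), applied on an $r$-net of $\partial S$, gives (ii) at resolution $9\varepsilon$. Lemma 6.3 at resolution $\Delta$ gives (iii).

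In both cases Lemma 6.1 proves Theorem 3.3.

The upper bound of Corollary 1 follows by inserting the stated value of $\Delta$. Such a schedule fits in $[0,T]$, for instance with $k=3$ and $\delta_2=\Delta$. For the lower bound, (7) gives
$$\varepsilon(\mathbf t)\ge\max\big\{(2n)^{-6/(3d+1)},\ T^{-2/(d-1)}\big\},$$
and Theorem 3.2 b) applies. ∎

## References

Aamari, E., Aaron, C. and Levrard, C. (2023). Minimax boundary estimation and estimation with boundary. *Bernoulli* 29.

Altschuler, J. M. and Chewi, S. (2024). Shifted composition III: local error framework for KL divergence. Preprint.

Bossy, M. and Jabir, J.-F. (2015). Lagrangian stochastic models with specular boundary condition. *J. Funct. Anal.* 268.

Burt, W. H. (1943). Territoriality and home range concepts as applied to mammals. *J. Mammal.* 24.

Cholaquidis, A., Fraiman, R. and Hernández-Banadik, M. (2021). Home range estimation under a restricted sampling scheme. arXiv:2106.02035.

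Cholaquidis, A., Fraiman, R., Lugosi, G. and Pateiro-López, B. (2016). Set estimation from reflected Brownian motion. *J. R. Stat. Soc. B* 78.

Cholaquidis, A., Fraiman, R., Mordecki, E. and Papalardo, C. (2021). Level set and drift estimation for reflected Brownian motion with drift. *Statist. Sinica* 31.

Daskalakis, C. and Pan, Q. (2017). Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. *Proc. COLT*.

Dupont, F., McClintock, B. T., Fischer, J.-O., Marcoux, M., Hussey, N. E. and Auger-Méthé, M. (2026). Inferring resource selection and utilization distributions from irregular and error-prone animal tracking data. arXiv:2606.12566.

Fleming, C. H. et al. (2014). From fine-scale foraging to home ranges: a semivariance approach to identifying movement modes across spatiotemporal scales. *Am. Nat.* 183.

Guillaume, T. (2026). Spectral-capacitary bounds for homological recovery from reflected Brownian trajectories. arXiv:2606.23025.

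Guillin, A. and Wang, F.-Y. (2012). Degenerate Fokker–Planck equations: Bismut formula, gradient estimate and Harnack inequality. *J. Differential Equations* 253.

Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*. Birkhäuser.

Johnson, D. S., London, J. M., Lea, M.-A. and Durban, J. W. (2008). Continuous-time correlated random walk model for animal telemetry data. *Ecology* 89.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49.

Noonan, M. J. et al. (2019). A comprehensive analysis of autocorrelation and bias in home range estimation. *Ecol. Monogr.* 89.

Rodríguez-Casal, A. (2007). Set estimation under convexity type assumptions. *Ann. Inst. H. Poincaré Probab. Statist.* 43.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

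Van Werde, A. and Sanders, J. (2024). Recovering semipermeable barriers from reflected Brownian motion. arXiv:2412.14740.
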